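# A Recurrence Method of Optimal Order for Continuous Linear Programs of Leontief Type with Hölder Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The recurrence method of [Wen (2009)] solves simple continuous linear programs with Lipschitz data to accuracy $O(1/N)$ on $N$ subintervals. We give a method of arbitrary order for a larger class: programs of Leontief type with time-dependent matrices, a nonnegative kernel and a nonnegative right-hand side. Suppose that the dimensions are fixed and the data lie in a known Hölder ball of order $s>0$. The method returns exactly feasible primal and dual solutions with duality gap $O(N^{-s})$, however often the optimal solution switches. It uses $O(N)$ real arithmetic operations and data evaluations for separable kernels, which include the simple programs, and $O(N^2)$ otherwise. At the same costs, randomized corrections estimate the optimal value with root mean square errors $O(N^{-s-1/2})$ and $O(N^{-s-1+\nu})$, respectively, for any $\nu>0$. Up to $\nu$, all these exponents are best possible for the optimal value. For simple programs the order $N^{-s}$ is also best possible for feasible solutions, even with randomization.

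**Keyword**—Continuous linear program; Recurrence method; Error bound; Optimal order of convergence

## 1. INTRODUCTION

Let $T>0$, let $B(t)$ and $K(t,\tau)$ be $m\times q$ matrices, and let $f(t)\in\mathbb R^q$ and $g(t)\in\mathbb R^m$. We study the continuous linear program

$$
\begin{aligned}
(CLP):\quad&\text{maximize}&&\int_0^T f(t)^\top x(t)\,dt\\
&\text{subject to}&&(\mathcal Lx)(t):=B(t)x(t)-\int_0^tK(t,\tau)x(\tau)\,d\tau\le g(t),\quad x(t)\ge0,
\end{aligned}
$$

together with its dual

$$
\begin{aligned}
(DCLP):\quad&\text{minimize}&&\int_0^T g(t)^\top w(t)\,dt\\
&\text{subject to}&&(\mathcal L^*w)(t):=B(t)^\top w(t)-\int_t^TK(\tau,t)^\top w(\tau)\,d\tau\ge f(t),\quad w(t)\ge0.
\end{aligned}
$$

The variables are bounded Borel functions, and the constraints are imposed for all $t\in[0,T]$. The case $m=q=1$, $B=\beta>0$, $K=\gamma\ge0$ is the simple continuous linear program $(SP)$.

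Such problems go back to [Bellman (1957)], and their duality theory to [Tyndall (1965), Levinson (1966)]. For $(SP)$ with Lipschitz data and $g>0$, Theorems 3 and 4 of [Wen (2009)] give error bounds of order $1/N$ for a midpoint recurrence on $N=2^n$ subintervals. Step-function methods with error bounds were extended to larger classes in [Wen et al. (2010), Wen et al. (2012), Wu (2020)], and polynomial approximations were studied in [Bampou and Kuhn (2012)]. Some of these works allow matrices that we exclude. To our knowledge, none attains the order permitted by the smoothness of the data. The obstacle is that optimal solutions jump at unknown times, possibly infinitely often. Polynomials of bounded degree on a uniform dyadic grid cannot pass order two in general, even for linear data (Example 2).

We determine the attainable order for programs of Leontief type (Assumption 1) with data of Hölder smoothness $s>0$ (Assumption 2). For fixed dimensions and exact real arithmetic, the results are as follows, with any $\nu>0$.

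| Kernel | Cost | Value and feasible pair, deterministic | Value, randomized |
|---|---|---|---|
| separable, including $(SP)$ | $O(N)$ | $O(N^{-s})$ | $O(N^{-s-1/2})$ |
| general | $O(N^2)$ | $O(N^{-s})$ | $O(N^{-s-1+\nu})$ |

Up to $\nu$, none of the exponents for the value can be improved. Under Wen's own hypothesis $s=1$, the deterministic order $1/N$ is therefore optimal, while randomization improves it to $N^{-3/2}$ for the value.

The closest method known to us is that of [Fearnley et al. (2016)] for Markov games with constant rates. The idea of repeating Picard steps on each cell, while keeping the piecewise polynomial upper envelope, is theirs. Their construction requires roots of polynomials, and they bound its running time up to order four. We locate the switches only approximately, with a tolerance depending on the Picard step, and prove that this costs $O(1)$ per cell on average for every order. The counting argument is in the spirit of the link between free-knot approximation and $p$-variation in [Bergh and Peetre (1974)].

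Other ingredients are also borrowed. The least-element property of Leontief systems is classical [Dantzig (1955), Cottle and Veinott (1972)], and an exponential correction that restores feasibility is used in [Wen (2009)]. The randomized corrections adapt the variance reduction used for smooth initial value problems [Heinrich and Milla (2008), Daun (2011)] and the multilevel Picard method [Hutzenthaler et al. (2020)]. The lower bounds use Bakhvalov's bump-function technique; see [Novak (1988)].

Section 2 collects the assumptions and basic lemmas. Section 3 constructs the deterministic method and proves the main result, Theorem 3. Section 4 treats randomization and lower bounds.

We write $V(P)$ for the optimal value of a problem $(P)$ and $\mathbf 1$ for a vector of ones. The symbol $|\cdot|$ denotes the maximum norm or its induced matrix norm, and $\|\cdot\|$ its supremum over time. Inequalities, maxima and positive parts of vectors are taken entrywise.

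## 2. PRELIMINARY RESULTS

**Assumption 1.**

(1) There is $\delta\in(0,1]$, and for each column $j$ a row $i(j)$, such that for all $t$ we have $B_{ij}(t)\le0$ for $i\ne i(j)$ and $\sum_iB_{ij}(t)\ge\delta$.

(2) $g(t)\ge0$, and $K(t,\tau)\ge0$ for $\tau\le t$.

**Assumption 2.** Let $s>0$, $r=\lceil s\rceil$ and $L\ge1$ be given. Every entry of $f,g,B$ on $[0,T]$, and of $K$ on $[0,T]^2$, has derivatives of orders $0,\dots,r-1$ bounded by $L$. Those of order $r-1$ are Hölder continuous with exponent $s-r+1$ and constant $L$.

The kernel is *separable* if it is given as $K(t,\tau)=G(t)H(\tau)$, where $G$ is $m\times p$, $H$ is $p\times q$, and their entries satisfy the same bounds. Put $d=1$ in this case and $d=2$ otherwise. Every $(SP)$ with $g\ge0$ satisfies Assumption 1 and has $d=1$.

Each real arithmetic operation, comparison, evaluation of a data entry, or draw of a uniform random number costs one unit. The constants $C,C_1,C_2,\dots\ge1$, and those implicit in $O(\cdot)$, depend only on $m,q,p,s,T,L,\delta$, and $C$ may change from line to line. The proofs determine them effectively, so the algorithms may use them.

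**Lemma 1.** (Weak duality) If $x$ and $w$ are feasible, then $\int_0^Tf^\top x\le\int_0^Tg^\top w$.

*Proof.* By Fubini's theorem, $\int f^\top x\le\int x^\top\mathcal L^*w=\int w^\top\mathcal Lx\le\int g^\top w$. ∎

Append $m$ slack columns, forming the identity matrix in $B$ and zeros in $K$, $H$ and $f^\top$. This preserves the assumptions and both optimal values. Deleting the slack entries of a feasible $x$ preserves its feasibility and its objective value. The constraint $w\ge0$ is now part of $\mathcal L^*w\ge f$.

A *basis* $\pi$ selects, for each row $i$, a column $\pi_i$ with $i(\pi_i)=i$. Let $\Pi$ be the finite nonempty set of bases. The symbols $B_\pi,K_\pi,H_\pi,f_\pi$ denote the selected columns or entries.

**Lemma 2.** Suppose that Assumption 1 holds, and fix $t$.

(i) Each $B_\pi$ is invertible, $B_\pi^{-\top}\ge0$, and $|B_\pi^{-\top}|\le1/\delta$.

(ii) Given $c$, put $w_\pi=B_\pi^{-\top}c_\pi$. If $\pi$ maximizes $\mathbf 1^\top w_\pi$, then $B^\top w_\pi\ge c$ and $w_\pi\ge w_{\pi'}$ for all $\pi'\in\Pi$.

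*Proof.* If the smallest entry $u_i$ of a vector $u$ is negative, then $(B_\pi^\top u)_i\le u_i\sum_lB_{l\pi_i}<0$. Hence $B_\pi^\top u\ge0$ implies $u\ge0$. This gives invertibility and $B_\pi^{-\top}\ge0$. The norm bound follows from $B_\pi^\top\mathbf 1\ge\delta\mathbf 1$.

Suppose that $(B^\top w_\pi)_j<c_j$. Replace $\pi_{i(j)}$ by $j$ to obtain $\pi'$. Then $B_{\pi'}^\top(w_{\pi'}-w_\pi)$ is nonnegative and nonzero, so $\mathbf 1^\top w_{\pi'}>\mathbf 1^\top w_\pi$, a contradiction. Thus $B^\top w_\pi\ge c$. It follows that $B_{\pi'}^\top(w_\pi-w_{\pi'})\ge0$ for every $\pi'$, whence $w_\pi\ge w_{\pi'}$. ∎

Define $a_\pi(t)=B_\pi(t)^{-\top}f_\pi(t)$, $A_\pi(t,\tau)=B_\pi(t)^{-\top}K_\pi(\tau,t)^\top$ and

$$
(\Phi_\pi w)(t)=a_\pi(t)+\int_t^TA_\pi(t,\tau)w(\tau)\,d\tau .
$$

Then $|A_\pi|\le\kappa:=mL/\delta$, and $A_\pi(t,\tau)\ge0$ for $\tau\ge t$.

A *policy* is a Borel map $\pi(\cdot):[0,T]\to\Pi$. It determines the unique bounded solution of the Volterra equation

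$$
b(t)=g(t)+\int_0^tA_{\pi(\tau)}(\tau,t)^\top b(\tau)\,d\tau. \tag{1}
$$

Let $x^\pi(t)$ have the entries of $B_{\pi(t)}(t)^{-1}b(t)$ in the positions selected by $\pi(t)$, and zeros elsewhere. Equation (1) says exactly that $\mathcal Lx^\pi=g$. This identity does not depend on the sign of $g$.

**Lemma 3.** Suppose that Assumptions 1 and 2 hold.

(i) The equation $w^*=\max_{\pi\in\Pi}\Phi_\pi w^*$ has a unique continuous solution. It is dual feasible and $\|w^*\|\le C$. For each $t$, a single basis attains the maximum in all entries.

(ii) For every policy, $x^\pi$ is feasible, $\|b\|\le C$, and

$$
\int_0^Tg^\top w^*-\int_0^Tf^\top x^\pi=\int_0^Tb(t)^\top\big(w^*-\Phi_{\pi(t)}w^*\big)(t)\,dt. \tag{2}
$$

(iii) $V(CLP)=V(DCLP)=V:=\int_0^Tg^\top w^*$.

*Proof.* The operator $\Phi=\max_\pi\Phi_\pi$ satisfies $|\Phi w-\Phi w'|(t)\le\kappa\int_t^T|w-w'|$. Picard iteration and Gronwall's inequality give existence, uniqueness and the bound. Lemma 2 with $c=f(t)+\int_t^TK(\tau,t)^\top w^*(\tau)\,d\tau$ gives the rest of (i).

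The Neumann series of (1) shows that $b\ge0$ and $\|b\|\le C$, so $x^\pi\ge0$. The left side of (2) equals $\int(x^\pi)^\top(\mathcal L^*w^*-f)$. Substituting the definition of $x^\pi$ gives the right side.

Finally, let $\pi(t)$ be the first maximizing basis in a fixed order. Then (2) vanishes, and (iii) follows from Lemma 1. ∎

The next lemma replaces exact root finding.

**Lemma 4.** Let $P$ be a polynomial of degree at most $D$, let $J$ be a compact interval, and let $\eta>0$. One can divide $J$ into at most $4D+1$ intervals, each labelled $+$ or $-$, so that $P\ge-\eta$ on those labelled $+$ and $P\le\eta$ on those labelled $-$. The cost is $O(1)$ if $P$ has no zero in $J$, and $O(1+\log_+(\max_J|P|/\eta))$ in every case. Here the constants depend only on $D$.

*Proof.* Constant polynomials are trivial, so let $P$ be nonconstant. Starting from $J$, bisect a closed interval precisely when both $P$ and $P^2-\eta^2$ have a zero in it. Sturm's theorem decides this in $O(1)$ operations.

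At each depth at most $2D$ intervals contain a zero of $P$. An interval bisected at depth $\ell$ contains points where $|P|=0$ and $|P|=\eta$. Markov's inequality $\max_J|P'|\le2D^2\max_J|P|/|J|$ therefore gives $2^\ell\le2D^2\max_J|P|/\eta$. This proves the cost bound.

At most $2D$ final intervals contain a zero of $P$. On these $|P|<\eta$, and we label them $+$. Label the others by the sign of $P$. Adjacent intervals of this second kind have the same sign, and merging them leaves at most $4D+1$ intervals. ∎

## 3. A RECURRENCE METHOD OF ARBITRARY ORDER FOR SOLVING (CLP)

For $N\ge1$, let $h=T/N$, $t_n=nh$ and $I_n=[t_{n-1},t_n]$. We call the intervals $I_n$ *cells*. Put

$$
\varepsilon=N^{-s},\qquad \eta_k=N^{-\min\{k,s\}}\quad(0\le k\le r).
$$

The number $\varepsilon$ is supplied together with $N$. Note that $\eta_0=1$, $\eta_r=\varepsilon\le\eta_k$ and $h\eta_{k-1}\le T\eta_k$.

A tilde denotes interpolation, on each cell or product of two cells, by polynomials of degree $r-1$ in each variable. The nodes in a cell are the midpoints of its $r$ equal parts.

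By Lemma 2 and Cramer's rule, $a_\pi$, $A_\pi$ and $B_\pi^{-1}$ satisfy the bounds of Assumption 2 with $C$ in place of $L$. Interpolation reproduces Taylor polynomials of degree $r-1$, and its norm is independent of $h$. Hence these functions, and the data, differ from their interpolants by at most $C\varepsilon$. For a separable kernel,

$$
A_\pi(t,\tau)=U_\pi(t)G(\tau)^\top,\qquad \tilde A_\pi(t,\tau)=\tilde U_\pi(t)\tilde G(\tau)^\top,\qquad\text{where } U_\pi=B_\pi^{-\top}H_\pi^\top. \tag{3}
$$

All estimates for piecewise polynomials below hold on each closed piece. At a breakpoint we use the piece on the right, except at $T$.

**Algorithm 1:** For $n=N,N-1,\dots,1$, perform the following steps on $I_n$.

**Step 1.** Set $w^{(0)}=0$. Carry out Steps 2 and 3 for $k=1,\dots,r$.

**Step 2.** For every $\pi\in\Pi$, form

$$
\varphi_\pi^{(k)}(t)=\tilde a_\pi(t)+\int_{t_n}^T\tilde A_\pi(t,\tau)w_N(\tau)\,d\tau+\int_t^{t_n}\tilde A_\pi(t,\tau)w^{(k-1)}(\tau)\,d\tau. \tag{4}
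$$

**Step 3.** On each piece of $w^{(k-1)}$, apply Lemma 4 with $\eta=\eta_k$ to $P=\mathbf 1^\top(\varphi_\pi^{(k)}-\varphi_{\pi'}^{(k)})$, for every pair of bases. On each interval of the common refinement, scan the bases in a fixed order. In each comparison keep $\pi$ if the label is $+$, and $\pi'$ otherwise. Call the survivor $\pi^{(k)}(t)$, and set $w^{(k)}(t)=\varphi^{(k)}_{\pi^{(k)}(t)}(t)$.

**Step 4.** Set $w_N=w^{(r)}$ and $\pi_N=\pi^{(r)}$ on $I_n$.

Each round raises the degree by at most $2r-1$ and multiplies the number of pieces by at most a constant. Thus all degrees are at most $D=2r^2$, and every cell has at most $C$ pieces. Since each comparison loses at most $\eta_k$,

$$
\mathbf 1^\top w^{(k)}\ge\max_\pi\mathbf 1^\top\varphi_\pi^{(k)}-|\Pi|\,\eta_k. \tag{5}
$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For all $N\ge1$, $1\le k\le r$ and $\pi\in\Pi$,

$$
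\|\varphi_\pi^{(k)}-\Phi_\pi w^*\|\le C_1\eta_k. \tag{6}
$$

Moreover, $\|w_N-w^*\|\le C\varepsilon$ and $\|w^*-\Phi_{\pi_N(\cdot)}w^*\|\le C\varepsilon$.

*Proof.* Let $E_n=\sup_{I_n}|w_N-w^*|$ and $S_n=h\sum_{l>n}E_l$. For a fixed cell $I_n$, put

$$
\Delta_k=\sup_{I_n}|w^{(k)}-w^*|,\qquad \mu_k=\max_\pi\sup_{I_n}|\varphi^{(k)}_\pi-\Phi_\pi w^*|.
$$

Replacing $a_\pi,A_\pi$ by their interpolants changes $\Phi_\pi w^*$ by at most $C\varepsilon$. Comparison with (4) then gives

$$
\mu_k\le C(\varepsilon+S_n+h\Delta_{k-1}). \tag{7}
$$

By Lemma 3(i), the vector $w^*-\Phi_{\pi^{(k)}}w^*$ is nonnegative and $\mathbf 1^\top w^*=\max_\pi\mathbf 1^\top\Phi_\pi w^*$. By (5), the entries of this vector sum to at most $2m\mu_k+|\Pi|\eta_k$. Hence

$$
\sup_{I_n}|w^*-\Phi_{\pi^{(k)}}w^*|+\Delta_k\le C(\mu_k+\eta_k). \tag{8}
$$

We have $\Delta_0\le C\eta_0$. Induction on $k$, using (7) and (8), gives $\mu_k+\Delta_k\le C(S_n+\eta_k)$ for $1\le k\le r$.

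For $k=r$ this reads $E_n\le C\varepsilon+Ch\sum_{l>n}E_l$. Therefore $E_n\le C\varepsilon(1+Ch)^N\le C\varepsilon$, and $S_n\le C\varepsilon$. This proves (6), and (8) gives the last assertion. ∎

A single call of Lemma 4 may cost a multiple of $\log N$. To show that expensive calls are rare, we apply Theorem 1 on other grids. Fix two bases, and put

$$
\sigma=\mathbf 1^\top(\Phi_\pi w^*-\Phi_{\pi'}w^*),\qquad C_2=2mC_1.
$$

**Lemma 5.** Under Assumptions 1 and 2, for every $N$ and $\lambda>0$, at most $C\lambda^{-1/s}$ cells satisfy

$$
\min_{I_n}|\sigma|\le\lambda/4\quad\text{and}\quad\max_{I_n}|\sigma|\ge\lambda. \tag{9}
$$

*Proof.* We may assume $\lambda\le\|\sigma\|\le C$. Let $M$ be the least positive integer with $C_2M^{-s}<\lambda/4$, so that $M\le C\lambda^{-1/s}$. Apply (6) with $k=r$ on the grid with $M$ cells. This gives a piecewise polynomial $\sigma_M$, of degree at most $D$ and with at most $CM$ pieces, such that $\|\sigma-\sigma_M\|<\lambda/4$.

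On a cell satisfying (9), $|\sigma_M|$ takes values on both sides of $\lambda/2$. So the cell contains either an endpoint of a piece of $\sigma_M$, or a zero of $\sigma_M^2-\lambda^2/4$ on a piece where this polynomial is not identically zero. There are at most $CM$ such points, and each lies in at most two cells. ∎

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 costs $O(N^d)$. All calls of Lemma 4 together cost $O(N)$.

*Proof.* The first integral in (4) is a sum over $O(N)$ pieces, so it costs $O(N)$ per cell. For a separable kernel it equals $\tilde U_\pi(t)\int_{t_n}^T\tilde G^\top w_N$ by (3), and it can be updated in $O(1)$ operations. Everything else, apart from Lemma 4, costs $O(1)$ per cell.

Fix $k$ and a pair of bases, and let $\lambda_0=4C_2\eta_k$. There are at most $C$ calls in each cell, and (6) gives $|P-\sigma|\le\lambda_0/4$ in each call. A call on $J\subset I_n$ costs $O(1)$ unless $P$ vanishes somewhere in $J$. In that case

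$$
\min_{I_n}|\sigma|\le\lambda_0/4,\qquad \max_J|P|\le\max_{I_n}|\sigma|+\lambda_0/4.
$$

Let $\ell_n$ be the number of integers $\ell\ge0$ for which $I_n$ satisfies (9) with $\lambda=2^\ell\lambda_0$. The two inequalities and Lemma 4 show that the call costs $O(1+\ell_n)$. By Lemma 5,

$$
\sum_{n=1}^N\ell_n\le C\sum_{\ell\ge0}(2^\ell\lambda_0)^{-1/s}\le C\eta_k^{-1/s}\le CN.
$$

Summing over $k$ and over the pairs of bases completes the proof. ∎

We now construct feasible solutions. The following forward recurrence approximates (1) for the policy $\pi_N$, with the right-hand side lowered by a margin $\theta\in[0,1]$.

**Algorithm 2:** For $n=1,\dots,N$, perform the following steps on $I_n$.

**Step 1.** Set $b^{(0)}=0$. For $k=1,\dots,r$, compute

$$
b^{(k)}(t)=\tilde g(t)-\theta\mathbf 1+\int_0^{t_{n-1}}\tilde A_{\pi_N(\tau)}(\tau,t)^\top b_N(\tau)\,d\tau+\int_{t_{n-1}}^t\tilde A_{\pi_N(\tau)}(\tau,t)^\top b^{(k-1)}(\tau)\,d\tau .
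$$

**Step 2.** Set $b_N=b^{(r)}$. Multiply $b_N(t)$ by the interpolant of $B_\pi^{-1}$ with $\pi=\pi_N(t)$. Let $x_N(t)$ have the resulting entries in the positions selected by $\pi_N(t)$, and zeros elsewhere.

No new breakpoints arise. The cost is $O(N^d)$, because in the separable case the first integral equals $\tilde G(t)\int_0^{t_{n-1}}\tilde U_{\pi_N}^\top b_N$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold. For every $N\ge1$ one can compute, at cost $O(N^d)$, a feasible solution $\hat x_N$ of $(CLP)$, a feasible solution $\hat w_N$ of $(DCLP)$ and a number $V_N$ such that

$$
0\le V-\int_0^Tf^\top\hat x_N\le CN^{-s},\qquad 0\le\int_0^Tg^\top\hat w_N-V\le CN^{-s},\qquad |V_N-V|\le CN^{-s}.
$$

The function $\hat x_N$ is the positive part of a piecewise polynomial. The function $\hat w_N$ is a piecewise polynomial plus a multiple of $e^{\kappa(T-t)}\mathbf 1$. Both piecewise polynomials have $O(N)$ pieces and degree $O(1)$.

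*Proof.* Put $V_N=\int_0^T\tilde g^\top w_N$. The last estimate follows from Theorem 1 and Lemma 3(iii).

*The dual solution.* Theorem 1 and $\mathcal L^*w^*\ge f$ give $\mathcal L^*w_N\ge f-C_3\varepsilon\mathbf 1$. By Assumption 1, the function $v(t)=e^{\kappa(T-t)}\mathbf 1$ satisfies

$$
(\mathcal L^*v)(t)\ge\Big(\delta e^{\kappa(T-t)}-mL\int_t^Te^{\kappa(T-\tau)}d\tau\Big)\mathbf 1=\delta\mathbf 1 .
$$

Hence $\hat w_N=w_N+(C_3\varepsilon/\delta)v$ satisfies $\mathcal L^*\hat w_N\ge f$, which includes $\hat w_N\ge0$. Since $\|\hat w_N-w^*\|\le C\varepsilon$, the second estimate follows.

*The primal solution.* Let $b_\theta$ and $x_\theta$ be the functions given by (1) for the policy $\pi_N$, with $g-\theta\mathbf 1$ in place of $g$. Then

$$
\mathcal Lx_\theta=g-\theta\mathbf 1,\qquad \|b_\theta\|\le C,\qquad \|x_\theta-x_0\|\le C\theta,\qquad x_0\ge0.
$$

By (2) and Theorem 1, $V-\int f^\top x_0\le C\varepsilon$.

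Let $\Delta_k=\sup_{I_n}|b^{(k)}-b_\theta|$ and $S_n=h\sum_{l<n}\sup_{I_l}|b_N-b_\theta|$. As in (7), we have $\Delta_k\le C(\varepsilon+S_n+h\Delta_{k-1})$, with $\Delta_0\le C$. Thus $\Delta_r\le C(\varepsilon+S_n)$, and the discrete Gronwall inequality gives $\|b_N-b_\theta\|\le C\varepsilon$. Consequently

$$
\|x_N-x_\theta\|\le C\varepsilon,\qquad \mathcal Lx_N\le g+(C_4\varepsilon-\theta)\mathbf 1,
$$

with constants independent of $\theta\in[0,1]$. Choose $\theta=C_4\varepsilon$, so that $\mathcal Lx_N\le g$. If $C_4\varepsilon>1$, first replace $N$ by a fixed larger integer; this changes only the constants.

Put $\hat x_N=(x_N)_+$. To verify feasibility, fix a time $t$ and a row $i$. Let $j$ be the column that $\pi_N(t)$ selects for row $i$. Every other selected column has a nonpositive entry in that row.

*Case 1.* $(x_N)_j(t)\ge0$. Then $(B\hat x_N)_i(t)\le(Bx_N)_i(t)$. Since $K\ge0$ and $\hat x_N\ge x_N$, we obtain $(\mathcal L\hat x_N)_i(t)\le(\mathcal Lx_N)_i(t)\le g_i(t)$.

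*Case 2.* $(x_N)_j(t)<0$. Then $(B\hat x_N)_i(t)\le0$, so $(\mathcal L\hat x_N)_i(t)\le0\le g_i(t)$.

Finally, $x_0\ge0$ implies $\|\hat x_N-x_0\|\le\|x_N-x_0\|\le C\varepsilon$. This gives the first estimate. The cost follows from Theorem 2 and the cost of Algorithm 2. ∎

## 4. RANDOMIZED APPROXIMATION AND LOWER BOUNDS

The error of Algorithm 1 solves an integral equation whose integrand is $O(\varepsilon)$. Solving this equation by sampling gives a more accurate value. The argument needs only that a maximum is Lipschitz, so the switches cause no difficulty.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold.

(i) For a separable kernel, a randomized algorithm of cost $O(N)$ returns $\hat V_N$ with $(\mathbb E|\hat V_N-V|^2)^{1/2}\le CN^{-s-1/2}$.

(ii) For a general kernel and any $\nu>0$, a randomized algorithm of cost $O(N^2)$ returns $\hat V_N$ with $(\mathbb E|\hat V_N-V|^2)^{1/2}\le C_\nu N^{-s-1+\nu}$, where $C_\nu$ also depends on $\nu$.

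*Proof.* (i) Append $g$ to $G$ as a last column, and append a zero row to $H$. This leaves $K$ unchanged. Put

$$
z^*(t)=\int_t^TG^\top w^*,\qquad z_N(t)=\int_t^T\tilde G^\top w_N,\qquad y^*=z^*-z_N.
$$

The last entry of $z^*(0)$ is $V$. Define

$$
\Psi(t,y)=G(t)^\top\max_\pi\big\{a_\pi(t)+U_\pi(t)(z_N(t)+y)\big\}-\tilde G(t)^\top w_N(t).
$$

This function is $C$-Lipschitz in $y$. By (3) and Theorem 1,

$$
y^*(t)=\int_t^T\Psi(\tau,y^*(\tau))\,d\tau,\qquad |\Psi(t,y^*(t))|=|G^\top w^*-\tilde G^\top w_N|(t)\le C\varepsilon .
$$

Draw independent uniform points $\tau_n\in I_n$, and compute

$$
y_N=0,\qquad y_{n-1}=y_n+h\Psi(\tau_n,y_n)\quad(n=N,\dots,1).
$$

Let $\hat V_N$ be the last entry of $z_N(0)+y_0$. Each step costs $O(1)$.

The vectors $\zeta_n=\int_{I_n}\Psi(t,y^*(t))\,dt-h\Psi(\tau_n,y^*(\tau_n))$ are independent, have mean zero, and are bounded by $Ch\varepsilon$. Doob's inequality, applied to each entry, shows that $Z=\max_n|\sum_{l>n}\zeta_l|$ satisfies $\mathbb EZ^2\le CNh^2\varepsilon^2$.

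Put $\Gamma_n=y^*(t_n)-y_n$. Then

$$
\Gamma_{n-1}=\Gamma_n+\zeta_n+h\big[\Psi(\tau_n,y^*(\tau_n))-\Psi(\tau_n,y_n)\big].
$$

Since $|y^*(\tau_n)-y^*(t_n)|\le Ch\varepsilon$, summation gives $|\Gamma_n|\le Z+Ch\varepsilon+Ch\sum_{l>n}|\Gamma_l|$. The discrete Gronwall inequality yields $|\Gamma_0|\le C(Z+h\varepsilon)$, which proves (i).

(ii) In this part we use Euclidean norms. Stack the $a_\pi$ into one vector $a$ and the $A_\pi$ into one matrix $A$. Append a last entry $0$ to $a$ and a last row $g(\tau)^\top$ to $A(t,\tau)$. Put

$$
z^*(t)=a(t)+\int_t^TA(t,\tau)w^*(\tau)\,d\tau,\qquad z_N(t)=\tilde a(t)+\int_t^T\tilde A(t,\tau)w_N(\tau)\,d\tau .
$$

The last entry of $z^*(0)$ is again $V$. Also $w^*=\mathcal M(z^*)$, where $\mathcal M$ takes the maximum of the blocks indexed by $\Pi$. The difference $y^*=z^*-z_N$ satisfies $\|y^*\|\le C\varepsilon$ and

$$
y^*(t)=(a-\tilde a)(t)+\int_t^T\Psi(t,\tau,y^*(\tau))\,d\tau,
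$$

where now

$$
\Psi(t,\tau,y)=A(t,\tau)\mathcal M(z_N(\tau)+y)-\tilde A(t,\tau)w_N(\tau).
$$

This function is $C$-Lipschitz in $y$, and Theorem 1 gives $|\Psi(t,\tau,0)|\le C\varepsilon$. After $O(N^2)$ operations to tabulate $z_N$, an evaluation of $\Psi$ or $a-\tilde a$ costs $O(\log 2N)$ by binary search.

Fix an integer $R\ge2$. Set $Y_0=0$, and define recursively

$$
Y_l(t)=(a-\tilde a)(t)+\sum_{j=0}^{l-1}\bar X_{l,j}(t).
$$

Here the $\bar X_{l,j}(t)$ are independent, and $\bar X_{l,j}(t)$ is the average of $R^{l-j}$ independent copies of $X_j(t)$, where

$$
X_0(t)=(T-t)\Psi(t,\tau,0),\qquad X_j(t)=(T-t)\big[\Psi(t,\tau,Y_j(\tau))-\Psi(t,\tau,Y_{j-1}(\tau))\big]\quad(j\ge1).
$$

In each copy $\tau$ is uniform on $[t,T]$, and the recursive calls use fresh random numbers. The expectations telescope:

$$
\mathbb EY_l(t)=(a-\tilde a)(t)+\int_t^T\mathbb E\Psi(t,\tau,Y_{l-1}(\tau))\,d\tau .
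$$

Let $u_l^2=\sup_te^{-R(T-t)}\mathbb E|Y_l(t)-y^*(t)|^2$. Then

$$
(T-t)\int_t^T\mathbb E|Y_j(\tau)-y^*(\tau)|^2d\tau\le TR^{-1}e^{R(T-t)}u_j^2 .
$$

Use this to bound the bias of $Y_l(t)$ and the second moments of $X_j(t)$ for $j\ge1$, and use $|X_0|\le C\varepsilon$. We obtain

$$
u_l\le CR^{-1/2}u_{l-1}+C\varepsilon R^{-l/2}+C\sum_{j=1}^{l-1}R^{-(l-j+1)/2}(u_j+u_{j-1}),
$$

with $C$ independent of $R$. Thus $v_l=R^{l/2}u_l$ satisfies $v_l\le C\varepsilon+C\sum_{j<l}v_j$, and so $v_l\le C_5^{\,l+1}\varepsilon$.

Let $n_l$ count the evaluations of $\Psi$ and $a-\tilde a$ needed for one value of $Y_l$, with $n_{-1}=n_0=0$. Then

$$
n_l\le1+\sum_{j<l}R^{l-j}(2+n_j+n_{j-1}).
$$

Hence $n_lR^{-l}\le5+2\sum_{j<l}n_jR^{-j}$, which gives $n_l\le5(3R)^l$.

Take the largest $l$ with $(3R)^l\le N^2/\log_2(2N)$, and let $\hat V_N$ be the last entry of $z_N(0)+Y_l(0)$. The cost is $O(N^2)$, and the root mean square error is at most

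$$
e^{RT/2}u_l\le C_5\,e^{RT/2}(3R)^{1/2}\,(\sqrt3\,C_5)^l\,\frac{\sqrt{\log_2(2N)}}{N}\,\varepsilon .
$$

If $R$ is large enough in terms of $\nu$ and $C_5$, then $(\sqrt3\,C_5)^l\le N^{\nu/2}$. This proves (ii). ∎

For the lower bounds, an algorithm may evaluate the data at up to $Q\ge1$ adaptively chosen points and may perform arbitrary computations. Its output must be determined by the observed values and its random choices. We consider two families of problems, both within Assumptions 1 and 2.

- For $d=1$: the problems $(SP)$ with fixed $\beta>0$ and $\gamma\ge0$, with $f=1$, $g\ge1/2$ and $L\ge\max\{2,\beta,\gamma\}$.
- For $d=2$: the problems with $m=q=1$, $B=f=g=1$ and a general kernel $K\ge0$.

**Theorem 5.** There is $c>0$, independent of $Q$, such that the following hold in these families.

(i) Every deterministic algorithm for $V$ has worst-case error at least $cQ^{-s/d}$.

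(ii) Every randomized algorithm for $V$ has worst-case root mean square error at least $cQ^{-s/d-1/2}$.

(iii) Let $d=1$. For every randomized algorithm returning a function $x$, there is an instance on which, with probability at least $1/2$, either $x$ is infeasible or $V-\int_0^Tfx\ge cQ^{-s}$.

*Proof.* Let $M=\lceil(2Q)^{1/d}\rceil$. Divide $[0,T]$ if $d=1$, or $[T/2,T]\times[0,T/2]$ if $d=2$, into $M^d$ congruent boxes. In the interior of box $i$ place a rescaled copy $\psi_i\ge0$ of a fixed smooth bump, of height $c_0M^{-s}$. Each bump has the same integral $\omega$, of exact order $Q^{-s/d-1}$. For signs $\xi_i=\pm1$, set

$$
g=1+\sum_i\xi_i\psi_i\quad(d=1),\qquad K=\sum_i(1+\xi_i)\psi_i\quad(d=2).
$$

For sufficiently small $c_0$, independent of $M$, all these instances belong to the families.

If $d=1$, then $w^*(t)=\beta^{-1}e^{\gamma(T-t)/\beta}$ and $V=\int w^*g$. If $d=2$, the support of $K$ gives $w^*(t)=1+\int_t^TK(\tau,t)\,d\tau$ and $V=T+\iint K$. In both cases $V=V_0+\sum_i\alpha_i\xi_i$, with $\alpha_i\ge c_1\omega$ for a constant $c_1>0$.

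Fix the random choices of the algorithm, and draw the signs independently and uniformly. Condition on the boxes whose interiors were visited, and on their signs. The output is then determined, while at least $Q$ signs remain independent and uniform.

Taking the remaining signs all positive or all negative changes $V$ by at least $2c_1Q\omega$. This proves (i). The conditional variance of $V$ is at least $c_1^2Q\omega^2$. Averaging over the conditioning and the random choices proves (ii).

For (iii), put $y=\mathcal Lx$, which does not depend on the unobserved signs. Since $\mathcal L^*w^*=f$, a feasible $x$ satisfies

$$
V-\int_0^Tfx=\int_0^Tw^*(g-y)\ge\beta^{-1}\int_0^T|g-y|.
$$

Reversing all unobserved signs changes $g$ by at least $2Q\omega$ in $L^1$. So, for at least one instance in each such pair, $x$ is infeasible or has error at least $Q\omega/\beta$. Averaging proves (iii). ∎

With $Q$ of order $N^d$, these bounds match Theorems 3 and 4, up to the factor $N^\nu$ in Theorem 4(ii).

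**Remarks:**

(1) For $(SP)$ the bound on the value can be written explicitly. Put $\alpha=\gamma/\beta$, $\Omega=e^{\alpha T}\|f_+\|/\beta\ge\|w^*\|$, $\rho_f=\|f-\tilde f\|$ and $\rho_g=\|g-\tilde g\|$. There are two bases, and the recursion in the proof of Theorem 1 becomes
$$\Delta_k\le\rho_f/\beta+\alpha S_n+\alpha h\Delta_{k-1}+\eta_k.$$
If $\alpha h\le1/2$, it follows that
$$\|w_N-w^*\|\le E:=e^{2\alpha T}\Big[\frac{2\rho_f}{\beta}+(\alpha h)^r\Omega+\sum_{k=1}^r(\alpha h)^{r-k}\eta_k\Big],\qquad |V_N-V|\le T\big[\|g\|E+\rho_g(\Omega+E)\big].$$

(2) The constants grow with $s$ and with the number of bases, which can be exponential in $m$. We make no claim about rounding errors or about matrices outside Assumption 1. We do not know whether the loss $N^\nu$ can be removed entirely.

**Examples:**

The following examples are analytic; no numerical experiments are reported.

**Example 1:** Take $(SP)$ with $f=g=\beta=\gamma=T=1$, so that $V=e-1$. The recurrence of [Wen (2009)] returns
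$$(1+1/N)^N-1=V-\frac{e}{2N}+O(N^{-2}).$$
That method thus has exactly first order even for constant data. Theorem 3 applies here with every $s$, at linear cost.

**Example 2:** Take $(SP)$ with $f(t)=t-1/3$, $g=\beta=T=1$ and $\gamma=0$. A feasible $x$ has error
$$\int_0^1|t-1/3|\,\big|x(t)-\mathbf 1_{\{t>1/3\}}\big|\,dt.$$
For $N=2^n$, the point $1/3$ has relative position $\vartheta\in\{1/3,2/3\}$ in its cell. If $x$ is a polynomial of degree at most $D$ on that cell, its error is at least
$$N^{-2}\min_{\deg P\le D}\int_0^1|u-\vartheta|\,\big|P(u)-\mathbf 1_{\{u>\vartheta\}}\big|\,du.$$
The minimum is positive, because a step function is not a polynomial and finite-dimensional subspaces are closed. Raising the degree on the fixed grid therefore cannot give the rate of Theorem 3 for $s>2$.

**Example 3:** The first test problem of [Wen (2009)] has smooth data, so Theorem 3 applies to it with every $s$. The second has the Lipschitz right-hand side $1+t^2\sin(1/t)$, and Theorem 4(i) gives root mean square error $O(N^{-3/2})$. Theorem 3 also applies with every $s$ to $(SP)$ with $f(t)=e^{-1/t}\sin(1/t)$, $f(0)=0$, $g=\beta=1$ and $\gamma=0$, whose optimal solution switches infinitely often.
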